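# Converse Theorems for the Step Size Condition of a Viscosity Forward-backward Algorithm with a Linesearch and an Application to Data Classification

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The viscosity forward-backward algorithm of Chumpungam, Sarnmeta and Suantai minimizes $f+g$ without a Lipschitz assumption on $\nabla f$, but its convergence theorem assumes that the linesearch step sizes are bounded away from zero. We ask how much smoothness this assumption contains. We work in $\mathbb R^d$, with $f$ and $g$ finite and convex and with quadratic growth of $f+g$ at the solution $x^*$. For viscosity parameters with $\zeta_{n+1}/\zeta_n\to1$, we prove that if the assumption holds for every constant contraction, then $\nabla f$ is pointwise Lipschitz at $x^*$. We then show that it holds for all such $g$ and all parameters if and only if $\nabla f$ satisfies a Lipschitz inequality near $x^*$ up to an arbitrarily small multiple of $\|x-x^*\|$. Examples show that the first result fails without quadratic growth and fails in $\ell^2$. We apply the results to a classification model with a non-Lipschitz gradient.

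2020 *Mathematics Subject Classification.* 65K05, 90C25, 49J52.

*Key words and phrases.* convex minimization, forward-backward algorithm, linesearch, viscosity method, calmness, quadratic growth.

## 1. INTRODUCTION

Regularized models in learning and signal processing often take the form

$$\min_{x\in H}\{f(x)+g(x)\},\tag{1.1}$$

where $H$ is a real Hilbert space. In this paper $f,g:H\to\mathbb R$ are convex and continuous, and $f$ is differentiable with $\nabla f$ uniformly continuous on bounded sets. For $H=\mathbb R^d$, every differentiable convex $f$ qualifies. The *forward-backward algorithm* [8] solves (1.1) by iterating

$$J_\alpha(x)=prox_{\alpha g}(x-\alpha\nabla f(x)).$$

Bello Cruz and Nghia [2] showed that a linesearch for $\alpha$ gives weak convergence even if $\nabla f$ is not Lipschitz continuous. Kankam et al. [7] let one linesearch serve two consecutive steps. In 2023, Chumpungam, Sarnmeta and Suantai [4] combined a linesearch of this kind with inertia and with the viscosity method of Moudafi [9]. We keep their numbering, and omit their projection onto $dom\,g$ because $g$ is finite.

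> **Linesearch 3.** Given $z\in H$, $\delta\in(0,\frac18)$, $\sigma>0$ and $\theta\in(0,1)$, output the first $\alpha$ among $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which $w=J_\alpha(z)$ and $v=J_\alpha(w)$ satisfy
> $$\alpha\|\nabla f(w)-\nabla f(z)\|\le4\delta\|w-z\|,\tag{1.2}$$
> $$\alpha\big(\|\nabla f(v)-\nabla f(w)\|+\|\nabla f(w)-\nabla f(z)\|\big)\le2\delta\big(\|v-w\|+\|w-z\|\big).\tag{1.3}$$

> **Algorithm 3.** Given $x_0,x_1\in H$, a contraction $F:H\to H$, $\mu\ge0$, $\tau_n>0$, $\zeta_n\in(0,1)$ and $\alpha_n\in[0,1]$, define
> $$\begin{cases}y_n=x_n+\beta_n(x_n-x_{n-1}),\\ z_n=(1-\zeta_n)y_n+\zeta_nF(y_n),\\ w_n=J_{\gamma_n}(z_n),\quad v_n=J_{\gamma_n}(w_n),\\ x_{n+1}=(1-\alpha_n)w_n+\alpha_nv_n.\end{cases}$$
> Here $\gamma_n$ is the output of Linesearch 3 at $z_n$, and $\beta_n=\min\{\mu,\tau_n/\|x_n-x_{n-1}\|\}$, with $\beta_n=\mu$ if $x_n=x_{n-1}$.

Strong convergence is proved in [4, Theorem 3.1] under the following conditions:

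- C1. $\zeta_n\to0$ and $\sum_n\zeta_n=+\infty$.
- C2. $\gamma_n\ge\gamma$ for some $\gamma>0$ and all $n$.
- C3. $\tau_n/\zeta_n\to0$.

The user controls C1 and C3. Condition C2 concerns the output of the method: it says that the number of trials per iteration is bounded. Since the linesearch is there to avoid a Lipschitz assumption, it is natural to ask *how much of that assumption returns through C2.*

Earlier work gives sufficient conditions. Backtracking step sizes are bounded below when $\nabla f$ is Lipschitz continuous [1]. In finite dimensions, local Lipschitz continuity is enough; see [2, Proposition 4.4] and the developments in [3, 5, 11]. An example with vanishing step sizes is given in [2]. We know of no published converse. Without viscosity, the iterates can approach the solution along a direction in which $f$ is smooth, and so reveal nothing about other directions.

Algorithm 3 behaves differently. Near the solution $x^*$, its viscosity step displaces the iterate by about $\zeta_n(F(x^*)-x^*)$, so the linesearch keeps testing $f$ as this displacement shrinks through all scales. We use this to prove two results for $H=\mathbb R^d$, under quadratic growth of $f+g$ at $x^*$.

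1. If $\|\nabla f(x)-\nabla f(x^*)\|$ is not $O(\|x-x^*\|)$, then for a suitable direction of $F(x^*)-x^*$, condition C2 fails. This holds for all starting points and all parameters satisfying C1, C3 and $\zeta_{n+1}/\zeta_n\to1$ (Theorem 3.1).
2. Condition C2 follows from C1 and C3 for every $g$ giving quadratic growth at $x^*$ if and only if $\nabla f$ satisfies inequality (2.1) below (Theorem 3.2). This inequality is strictly weaker than local Lipschitz continuity.

Section 3 also shows that the first result needs both quadratic growth and finite dimension. Section 4 treats a variant of the classification model of [4].

## 2. PRELIMINARIES

Fix $x^*\in H$, and write $\Phi=f+g$ and $t_+=\max\{t,0\}$. We call $g$ *admissible* if, for some $\kappa>0$,

$$\Phi(x)\ge\Phi(x^*)+\kappa\|x-x^*\|^2\quad\text{for all }x\text{ near }x^*.$$

Then $x^*$ is the only solution of (1.1). By convexity, the same inequality holds on any bounded set with a smaller constant.

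A *run* is a sequence generated by Algorithm 3 with parameters satisfying C1 and C3. It is *regular* if $\zeta_{n+1}/\zeta_n\to1$. Its *drift* is $h=F(x^*)-x^*$.

**Definition 2.1.** The gradient $\nabla f$ is *calm* at $x^*$ (see [10]) if $\|\nabla f(x)-\nabla f(x^*)\|\le K\|x-x^*\|$ for some $K$ and all $x$ near $x^*$. We call it *almost Lipschitz* at $x^*$ if, for every $\varepsilon>0$, there are $L>0$ and a neighborhood $U$ of $x^*$ such that

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+\varepsilon\|x-x^*\|\quad\text{for all }x,y\in U.\tag{2.1}$$

An almost Lipschitz gradient is calm. A gradient that is Lipschitz near $x^*$, or differentiable at $x^*$, is almost Lipschitz. To separate these classes, take $H=\mathbb R$, $x^*=0$ and

$$f'(x)=x+\sum_{k\ge1}c_k\min\{1,8^k(x-2^{-k})_+\}.$$

For $c_k=4^{-k}$, this is almost Lipschitz at $0$ but not Lipschitz near $0$. For $c_k=2^{-k}$, it is calm but not almost Lipschitz at $0$.

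Moving an affine function from $f$ to $g$ changes neither $J_\alpha$ nor the tests (1.2) and (1.3). In all proofs we therefore assume, for admissible $g$, that

$$x^*=0,\qquad f(0)=g(0)=0,\qquad\nabla f(0)=0,\qquad f\ge0,\quad g\ge0.\tag{2.2}$$

The following is [4, Lemmas 3.6 and 3.7], applied at $x=0$ and with one nonnegative term dropped.

**Lemma 2.1** ([4]). *Linesearch 3 terminates. Under (2.2), with $\rho=1-8\delta$,*

$$\|w_n\|^2+\rho\|w_n-z_n\|^2+2\gamma_n\Phi(w_n)\le\|z_n\|^2,$$
$$\|v_n\|^2+\rho\|w_n-z_n\|^2+2\gamma_n\big(\Phi(w_n)+\Phi(v_n)\big)\le\|z_n\|^2.$$

Let $c<1$ be the Lipschitz constant of $F$, and let $C_0=\sup_n\tau_n/\zeta_n$. Since $\|y_n-x_n\|\le\tau_n$, Lemma 2.1 gives, as in [4],

$$\|x_{n+1}\|\le\|z_n\|\le(1-(1-c)\zeta_n)\|x_n\|+(C_0+\|h\|)\zeta_n.\tag{2.3}$$

Thus $\{x_n\}$ and $\{z_n\}$ are bounded by $\max\{\|x_1\|,(C_0+\|h\|)/(1-c)\}$, which does not depend on $\sigma$.

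**Lemma 2.2.** *Consider a regular run, and let $0<t_k\to0$. For large $k$, let $n_k$ be the last index with $\zeta_{n_k}\ge t_k$. Then $\zeta_{n_k+j}/t_k\to1$ for each fixed integer $j$.*

*Proof.* We have $n_k\to\infty$ and $\zeta_{n_k+1}<t_k\le\zeta_{n_k}$. Now use regularity. □

The next lemma uses the second-order difference quotients of variational analysis [10, Chapter 13].

**Lemma 2.3.** *Let $H=\mathbb R^d$, assume (2.2), and let $\nabla f$ be calm but not almost Lipschitz at $0$. Then there are $r_k\downarrow0$ such that $f_k=r_k^{-2}f(r_k\,\cdot)$ converges locally uniformly to a convex function $\varphi$, and a unit vector $a$ such that $\partial\varphi(a)$ has more than one element. Moreover, if $X_k\to X$, then $\{\nabla f_k(X_k)\}$ is bounded and its cluster points lie in $\partial\varphi(X)$.*

*Proof.* There are $\varepsilon>0$ and $a_k,b_k\to0$ with

$$k\|a_k-b_k\|+\varepsilon\|a_k\|<\|\nabla f(a_k)-\nabla f(b_k)\|\le K(2\|a_k\|+\|a_k-b_k\|).$$

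Hence $r_k=\|a_k\|>0$ for large $k$, and $\|a_k-b_k\|=o(r_k)$. On each bounded set, $\|\nabla f_k(X)\|\le K\|X\|$ for large $k$. By the Arzelà–Ascoli theorem, along a subsequence we have $r_k\downarrow0$, $f_k\to\varphi$ locally uniformly, and $a_k/r_k\to a$.

The last assertion follows by taking limits in the subgradient inequality. Applied to $a_k/r_k$ and $b_k/r_k$, it gives two elements of $\partial\varphi(a)$ at distance at least $\varepsilon$. □

## 3. MAIN RESULTS

### 3.1. Condition C2 forces calmness

We first locate the iterates.

**Lemma 3.1.** *Let $g$ be admissible with constant $\kappa$, assume (2.2), and consider a regular run satisfying C2. Put $c_\gamma=2\kappa\gamma\rho/(2\kappa\gamma+\rho)$. Then:*

(i) *$x_n,y_n,z_n,w_n,v_n$ are $O(\zeta_n)$, and $\Phi(w_n),\Phi(x_n)$ are $O(\zeta_n^2)$;*

(ii) *$z_n=y_n+\zeta_nh+O(\zeta_n^2)=x_n+\zeta_nh+o(\zeta_n)$;*

(iii) *$\|x_{n+1}\|^2\le(1-c_\gamma)\|z_n\|^2$ for all large $n$.*

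*Proof.* Minimizing over $w$ shows that $\rho\|w-z\|^2+2\kappa\gamma\|w\|^2\ge c_\gamma\|z\|^2$. By Lemma 2.1, the inequality in (iii) therefore holds whenever $\Phi(w_n)\ge\kappa\|w_n\|^2$.

The iterates are bounded, so this argument applies for every $n$ with a smaller growth constant. Since $z_n-x_n=O(\zeta_n)$, there are $c'<1$ and $C$ with

$$\|x_{n+1}\|\le c'(\|x_n\|+C\zeta_n).$$

Dividing by $\zeta_{n+1}$ and using regularity gives $x_n=O(\zeta_n)$. The rest of (i) follows from Lemma 2.1, C2 and the convexity of $\Phi$. As $w_n\to0$, we obtain (iii). Finally, (ii) follows from $F(y_n)-y_n=h+O(\|y_n\|)$ and C3. □

These estimates bound $\Phi$ after a proximal step. We need to bound $f$ before that step. The difficulty is that $\nabla f(z_n)$ might be much larger than $\zeta_n$ and be cancelled by a subgradient of $g$. We overcome it by comparing iterates at different scales.

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, $f(z_n)=O(\zeta_n^2)$.*

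*Proof.* Put $q_n=\nabla f(z_n)$, and let $C$ denote constants independent of the indices. By (1.2), C2 and Lemma 3.1,

$$\nabla f(w_n)=q_n+O(\zeta_n),\qquad \partial g(w_n)\ni\frac{z_n-w_n}{\gamma_n}-q_n=-q_n+O(\zeta_n).$$

Since $f,g\ge0$, the subgradient inequalities for $f$ and $g$ at $w_n$ give

$$|\langle q_n,x-w_n\rangle|\le\Phi(x)+C\zeta_n\|x-w_n\|.$$

Using this at $x$ and at $0$, we obtain

$$|\langle q_n,x\rangle|\le\Phi(x)+C\zeta_n\|x\|+C\zeta_n^2\quad\text{for all }x\in H.\tag{3.1}$$

Suppose that $\zeta_m/4\le\zeta_n\le\zeta_m$. By (3.1) and Lemma 3.1(i), the inner products of $q_m$ and $q_n$ with each of $w_m,x_n,x_{n-1}$ are $O(\zeta_m^2)$. The same holds for their inner products with $y_n$, because $0\le\beta_n\le\mu$. Monotonicity of $\nabla f$ and Lemma 3.1(ii) now yield

$$0\le\langle\nabla f(z_n)-\nabla f(w_m),z_n-w_m\rangle=\zeta_n\langle q_n-q_m,h\rangle+O(\zeta_m^2).$$

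Therefore

$$\langle q_m,h\rangle\le\langle q_n,h\rangle+C\zeta_m.\tag{3.2}$$

Given a large index $m_0=m$, let $m_{i+1}$ be the first index after $m_i$ with $\zeta_{m_{i+1}}\le\zeta_{m_i}/2$. Regularity gives $\zeta_{m_{i+1}}\ge\zeta_{m_i}/4$. Summing (3.2) along these indices and using $q_n\to0$, we get $\langle q_m,h\rangle\le2C\zeta_m$. Hence

$$0\le f(z_m)\le\langle q_m,z_m\rangle=\langle q_m,y_m\rangle+\zeta_m\langle q_m,h\rangle+O(\zeta_m^2)\le C\zeta_m^2.\qquad\square$$

**Theorem 3.1.** *Let $H=\mathbb R^d$, and suppose that $\nabla f$ is not calm at $x^*$. There is a unit vector $e$, depending only on $f$ and $x^*$, with the following property. If $g$ is admissible and a regular run with drift $h$ satisfies C2, then*

$$\operatorname{dist}(h,\mathbb R_+e)^2\ge c_\gamma\|h\|^2.\tag{3.3}$$

*In particular, every regular run whose drift is a positive multiple of $e$ violates C2.*

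*Proof.* Choose $a_k\to0$ such that $p_k=\nabla f(a_k)$ satisfies $\|p_k\|/\|a_k\|\to\infty$ and $p_k/\|p_k\|\to e$. Put $r_k=(\|a_k\|\|p_k\|)^{1/2}$. Then $r_k\to0$ and $r_k/\|p_k\|\to0$. Convexity gives

$$\langle p_k,z\rangle\le f(z)-f(a_k)+\langle p_k,a_k\rangle\le f(z)+r_k^2\quad\text{for all }z.\tag{3.4}$$

Take $n_k$ from Lemma 2.2 with $t_k=r_k$. By Lemma 3.1 and a diagonal argument, we may assume that, for every $j\ge0$,

$$x_{n_k+j}/r_k\to X_j,\qquad z_{n_k+j}/r_k\to Z_j=X_j+h.$$

These limits satisfy $\|X_{j+1}\|^2\le(1-c_\gamma)\|Z_j\|^2$.

Put $z=z_{n_k+j}$ in (3.4) and divide by $r_k\|p_k\|$. Lemma 3.2 gives $\langle e,Z_j\rangle\le0$. Thus $\langle h,Z_j\rangle\le\eta\|Z_j\|$, where $\eta=\operatorname{dist}(h,\mathbb R_+e)$. It follows that

$$\begin{aligned}\|X_j\|^2-\|X_{j+1}\|^2&\ge\|Z_j-h\|^2-(1-c_\gamma)\|Z_j\|^2\\&\ge c_\gamma\|Z_j\|^2-2\eta\|Z_j\|+\|h\|^2\ \ge\ \|h\|^2-\eta^2/c_\gamma.\end{aligned}$$

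This holds for every $j$, so the last expression cannot be positive. This proves (3.3). □

Thus, for one fixed admissible $g$, calmness follows if each constant contraction $F$ has just one regular run satisfying C2. If the linear term of the problem may also vary, Lipschitz continuity itself returns on a large set.

**Corollary 3.1.** *Let $H=\mathbb R^d$, and let $f+g$ be strongly convex. Suppose that, for all $p,u\in\mathbb R^d$, some regular run for the pair $(f-\langle p,\cdot\rangle,g)$ with $F\equiv u$ satisfies C2. Then $\nabla f$ is calm at every point and locally Lipschitz on a dense open set.*

*Proof.* Each $x$ is the solution for any $p\in\partial\Phi(x)$, so Theorem 3.1 gives calmness at $x$. Hence $\mathbb R^d$ is covered by the closed sets

$$E_m=\{x:\|\nabla f(y)-\nabla f(x)\|\le m\|y-x\|\text{ whenever }\|y-x\|<1/m\}.$$

By Baire's theorem, the union of their interiors is dense. □

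### 3.2. The exact condition

We begin with sufficiency, which holds in any Hilbert space. The proof uses the familiar passage from quadratic growth to an error bound; compare [6].

**Lemma 3.3.** *Let $g$ be admissible, and let $\nabla f$ be almost Lipschitz at $x^*$. For all $R>0$ and $\delta\in(0,\frac18)$, there is $L>0$ such that (1.2) and (1.3) hold whenever $\|z-x^*\|\le R$ and $0<\alpha\le\delta/L$.*

*Proof.* Let $\kappa$ be a growth constant on the ball of radius $4R$, and put $\varepsilon=\delta\kappa/8$. The gradient is bounded and uniformly continuous on this ball. After increasing $L$, we may therefore assume that (2.1) holds on the whole ball.

In particular, $\|\nabla f(y)\|\le L\|y\|$ there. As $prox_{\alpha g}$ is nonexpansive and fixes $0$, we get $\|w\|\le2\|z\|$ and $\|v\|\le2\|w\|$. So all three points lie in the ball.

The vector $s=(z-w)/\alpha+\nabla f(w)-\nabla f(z)$ belongs to $\partial\Phi(w)$. Hence $\kappa\|w\|^2\le\Phi(w)\le\langle s,w\rangle$, and

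$$\kappa\|w\|\le\|s\|\le(\alpha^{-1}+L)\|w-z\|+\varepsilon\|w\|.$$

Since $\varepsilon\le\kappa/2$ and $\alpha L\le1$, this gives $\alpha\varepsilon\|w\|\le\frac\delta2\|w-z\|$. Applying (2.1) with $x=w$, we obtain

$$\alpha\|\nabla f(w)-\nabla f(z)\|\le\tfrac{3\delta}2\|w-z\|,\qquad\alpha\|\nabla f(w)-\nabla f(v)\|\le\delta\|v-w\|+\tfrac\delta2\|w-z\|.$$

Both tests follow. □

For necessity, we construct a regularizer that leads the iterates across a kink of the function $\varphi$ of Lemma 2.3 at infinitely many scales.

**Lemma 3.4.** *Let $H=\mathbb R^d$, and let $\nabla f$ be calm but not almost Lipschitz at $x^*$. There are an admissible $g$, a point $u$ and numbers $\delta_0,\sigma_0>0$ such that every regular run with $F\equiv u$, $\mu=0$, $\alpha_n\equiv0$, $\delta<\delta_0$ and $\sigma\le\sigma_0$ violates C2.*

*Proof.* **Step 1: the regularizer.** Take $r_k,f_k,\varphi,a$ from Lemma 2.3, and distinct $p_0,p_1\in\partial\varphi(a)$. Passing to a subsequence, assume that $\sum_{j>k}jr_j=o(r_k)$. Choose a unit vector $h$ with $\|h-a\|\le\frac14$ and $\Delta=|\langle p_1-p_0,h\rangle|>0$. With $K$ a calmness constant, set

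$$B=11K+3,\qquad M=2B,\qquad\sigma_0=\frac1{8M^2},\qquad\delta_0=\frac{\Delta}{8M},\qquad u=h.$$

Let $\pi$ be the orthogonal projection onto $h^\perp$, and define

$$\ell(X)=\langle X-a,h\rangle+\|\pi(X-a)\|,\qquad Q=\{X:\ell(X)\le0,\ \|X\|\le2\},$$

$$\psi_k=(1+M\ell)_++k\operatorname{dist}(\cdot,Q),\qquad g(x)=\tfrac12\|x\|^2+\sum_kr_k^2\,\psi_k(x/r_k).$$

The function $\ell$ is convex and $\sqrt2$-Lipschitz, and $\ell(0)\le-\frac12$. So $\psi_k$ is convex, nonnegative and $(2M+k)$-Lipschitz, and it vanishes for $\|X\|\le\frac18$. Thus $g$ is finite and admissible.

Suppose that a run as in the statement satisfies C2. Note that $x_{n+1}=w_n$ and $\gamma\le\sigma$.

**Step 2: rescaling.** Let $k$ be large, and let $n_k$ be the last index with $\zeta_{n_k}\ge8r_k$. Put

$$X_n=x_n/r_k,\qquad Z_n=z_n/r_k,\qquad\lambda_n=\zeta_n/r_k.$$

For $n\ge n_k-1$ we have $\lambda_n\le9$. By Lemma 3.1, $X_n$ and $Z_n$ are then bounded independently of $n$ and $k$. Below, $o(1)$ refers to $k\to\infty$ and is uniform in these $n$.

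On this bounded region, the terms of $r_k^{-2}g(r_k\,\cdot)$ with index $j<k$ vanish. Those with $j>k$ have total Lipschitz constant $o(1)$. Since $Z_n=(1-\zeta_n)X_n+\lambda_nh$, the optimality condition of the proximal step reads

$$X_{n+1}=X_n+\lambda_nh-\gamma_n(b_n+m_n+\nu_n),\tag{3.5}$$

where

$$b_n=\nabla f_k(Z_n)+X_{n+1}+o(1),\quad m_n\in\partial(1+M\ell)_+(X_{n+1}),\quad\nu_n\in k\,\partial\operatorname{dist}(\cdot,Q)(X_{n+1}).$$

By (3.5) and C2, $\nu_n$ is bounded independently of $k$. If $X_{n+1}\notin Q$, its norm would be $k$. Hence $X_{n+1}\in Q$, and $\nu_n$ is normal to $Q$ at that point.

For $n\ge n_k$ we therefore have $\|X_n\|\le2$, $\|Z_n\|\le11$ and $\|b_n\|\le B$. Consequently,

$$X_{n+1}=P_Q\big(X_n+\lambda_nh-\gamma_n(b_n+m_n)\big),\qquad\|b_n+m_n\|\le2M.\tag{3.6}$$

For $n=n_k$, the argument of $P_Q$ is $a+\lambda_nh+Y$ with $\lambda_n\ge8$ and $\|Y\|\le4$. The normal cone of $Q$ at $a$ is $\{y:\langle y,h\rangle\ge\|\pi y\|\}$. Thus $X_{n_k+1}=a$.

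**Step 3: motion along a line.** Put $\eta=\gamma B/5$. Suppose that $n>n_k$ and $X_n=a+t_nh$ with $-\eta\le t_n\le0$. Then $P_Q(X_n+\lambda_nh)=a+\min\{t_n+\lambda_n,0\}h$, so (3.6) gives

$$\|X_{n+1}-a\|\le\eta+2M\sigma\le\frac3{8M}.$$

Hence $1+M\ell(X_{n+1})>0$ and $\|X_{n+1}\|<2$. It follows that $m_n+\nu_n=M'(h+\omega)$, where $M'\ge M$ and $\omega$ is a subgradient of $\|\pi(\cdot-a)\|$ at $X_{n+1}$.

If $\pi(X_{n+1}-a)\ne0$, the inner product of (3.5) with $\omega$ gives $\|\pi(X_{n+1}-a)\|\le\gamma_n(B-M')<0$, which is impossible. So $X_{n+1}=a+t_{n+1}h$ with $t_{n+1}\le0$. The inner product of (3.5) with $h$ gives

$$t_{n+1}\le t_n+\lambda_n-5\eta.\tag{3.7}$$

**Step 4: the crossing.** For fixed $k$ we have $X_n\to0$. So there is a first $N>n_k$ with $t_{N+1}<-\eta$. We have $\lambda_{N-1}\ge4\eta$: this follows from (3.7) if $N>n_k+1$, and from $\lambda_{n_k}\ge8$ otherwise. By regularity, $\lambda_N\ge3\eta$ for large $k$. Thus

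$$Z_N=a+th+o(1)\ \text{ with }2\eta\le t\le9,\qquad X_{N+1}=a-t'h\ \text{ with }\eta\le t'\le1.$$

Lemma 2.3 and the monotonicity of $\partial\varphi$ give

$$\liminf_{k\to\infty}\langle\nabla f_k(Z_N)-\nabla f_k(X_{N+1}),h\rangle\ge\Delta.$$

On the other hand, $X_{N+1}$ is interior to $Q$, so $\nu_N=0$ and $\|Z_N-X_{N+1}\|\le2M\gamma_N+o(1)$. The test (1.2) is invariant under our rescaling, and it yields

$$\|\nabla f_k(Z_N)-\nabla f_k(X_{N+1})\|\le8M\delta+o(1).$$

Hence $\Delta\le8M\delta$, contrary to $\delta<\delta_0$. □

The same kink can be detected without a regularizer: it prevents the step sizes from settling.

**Lemma 3.5.** *Let $H=\mathbb R^d$, let $g=0$ be admissible, and let $\nabla f$ be calm but not almost Lipschitz at $x^*$. There are $h\ne0$ and $\delta_0>0$ such that no regular run with $g=0$, drift $h$, constant $\alpha_n$ and $\delta\le\delta_0$ has eventually constant step sizes.*

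*Proof.* Take $r_k,\varphi,a$ from Lemma 2.3. The norm is not constant on a segment, so there are $p_0,p_1\in\partial\varphi(a)$ with $\|p_1\|>\|p_0\|$. Put $h=(p_0+p_1)/2$. Then $\langle p_1-h,h\rangle>0$. By continuity and growth at infinity, there is $c_0>0$ such that

$$\|y-h\|^2+\langle p_1-y,y\rangle_+\ge c_0(1+\|y\|^2)\quad\text{for all }y.\tag{3.8}$$

Set $\delta_0=c_0/50$.

Suppose that $\alpha_n\equiv\bar\alpha$ and that $\gamma_n=\bar\gamma$ for large $n$. Then C2 holds. Put $\Gamma=(1+\bar\alpha)\bar\gamma$, and take $n_k$ from Lemma 2.2 with $t_k=\Gamma r_k$. Divide the points and gradients of iteration $n_k+j$ by $r_k$. By Lemmas 2.3 and 3.1, along a diagonal subsequence they converge for every $j\ge0$. The limits satisfy

$$Z_j=X_j+\Gamma h,\quad W_j=Z_j-\bar\gamma q_j,\quad V_j=W_j-\bar\gamma q_j',\quad X_{j+1}=(1-\bar\alpha)W_j+\bar\alpha V_j,$$

where the limiting gradients $q_j,q_j',q_j''$ are subgradients of $\varphi$ at $Z_j,W_j,V_j$.

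Fix $j$ and put $y=(q_j+\bar\alpha q_j')/(1+\bar\alpha)$. Then

$$X_{j+1}=Z_j-\Gamma y=X_j-\Gamma(y-h).$$

The limit of (1.2) is $\|q_j'-q_j\|\le4\delta\|q_j\|$. So $\|q_j'\|\le\frac32\|q_j\|$ and $\|q_j\|\le\frac43\|y\|$. The three points are within $\frac52\bar\gamma\|q_j\|$ of each other. By (1.3), the three subgradients are within $5\delta\|q_j\|$ of each other.

Consider the Fenchel gap $D(X,q)=\varphi(X)+\varphi^*(q)-\langle q,X\rangle$. It is nonnegative and convex in each variable. If $q\in\partial\varphi(X)$ and $q'\in\partial\varphi(X')$, then $D(X',q)\le\langle q'-q,X'-X\rangle$. Hence $D\le\frac{25}2\delta\bar\gamma\|q_j\|^2$ at all nine pairs formed from our points and subgradients. By convexity,

$$D(Z_j,y)\le\varepsilon\quad\text{and}\quad D(X_{j+1},y)\le\varepsilon,\qquad\text{where }\varepsilon=25\delta\Gamma\|y\|^2.$$

For $p\in\partial\varphi(a)$ we have

$$\langle y-p,X-a\rangle=D(a,y)+D(X,p)-D(X,y)\ge-D(X,y).$$

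Use this with $p_0$ at $X_{j+1}$, and with $p_1$ at both $X_{j+1}$ and $Z_j=X_{j+1}+\Gamma y$. We obtain

$$\langle y-p_0,X_{j+1}-a\rangle\ge-\varepsilon,\qquad\langle y-p_1,X_{j+1}-a\rangle\ge\Gamma\langle p_1-y,y\rangle_+-\varepsilon.$$

Adding these and using (3.8), we get

$$\begin{aligned}\|X_j-a\|^2-\|X_{j+1}-a\|^2&=\Gamma^2\|y-h\|^2+2\Gamma\langle y-h,X_{j+1}-a\rangle\\&\ge\Gamma^2\big(c_0(1+\|y\|^2)-50\delta\|y\|^2\big)\ \ge\ c_0\Gamma^2.\end{aligned}$$

This cannot hold for every $j$. □

**Theorem 3.2.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, and let $x^*\in\mathbb R^d$. The following are equivalent:*

(a) *$\nabla f$ is almost Lipschitz at $x^*$;*

(b) *for every admissible $g$, every run satisfies C2;*

(c) *for every admissible $g$, every regular run satisfies C2.*

*If $g=0$ is admissible, they are also equivalent to:*

(d) *for $g=0$, every $\delta\in(0,\frac18)$ and every constant $F$, some regular run with constant $\alpha_n$ has eventually constant step sizes.*

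*Proof.* Assume (a). By (2.3) and Lemma 3.3, every run satisfies $\gamma_n\ge\min\{\sigma,\theta\delta/L\}$, with $L$ independent of $\sigma$. This gives (b), and hence (c). Choosing $\sigma\le\delta/L$ gives $\gamma_n\equiv\sigma$, and hence (d).

Assume (c). The function $g(x)=\frac12\|x-x^*\|^2-\langle\nabla f(x^*),x\rangle$ is admissible, so Theorem 3.1 shows that $\nabla f$ is calm at $x^*$. Lemma 3.4 then gives (a).

Assume (d). Eventually constant step sizes satisfy C2, so Theorem 3.1 again gives calmness. Lemma 3.5 then gives (a). □

### 3.3. The assumptions of Theorem 3.1

In both examples below, $g=0$, the only minimizer is $0$, and $\nabla f$ is not calm at $0$. Nevertheless, every unit vector $h$ is the drift of a regular run with $\gamma_n\equiv\sigma$.

For $s,t\ge0$, let $\Psi(s,t)=s+(t-s)_+^2/(2t)$, with $\Psi(s,0)=s$. This function is convex, and it is $C^1$ away from the origin with partial derivatives in $[0,1]$. It satisfies $\Psi(s,t)\ge\max\{s,t/2\}$, and $\Psi(s,t)=s$ for $t\le s$.

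We take $f=\Psi(A,B)$, where $A,B\ge0$ are convex and differentiable, vanish at $0$, and $A>0$ elsewhere. Then $f$ is convex and differentiable. If $B(x)$ is not $O(\|x\|^2)$, then $\nabla f$ is not calm at $0$.

It suffices to find a regular run for $A$, with $\mu=0$, $\alpha_n\equiv0$, $F\equiv h$ and $\gamma_n\equiv\sigma$, such that $B<A$ at $z_n,w_n,v_n$ for all large $n$. A tail of this run is then a run for $f$.

**Example 3.1** (without quadratic growth). On $\mathbb R^2$, let $A(s,t)=s^8/8+t^2/2$ and $B(s,t)=|t|^{3/2}$. By symmetry, assume that the first coordinate of $h$ is nonnegative. Take $x_1=(1,0)$, $\zeta_n=1/(100n)$ and $\sigma=\delta/7$.

All first coordinates remain in $[0,1]$. On this strip $\nabla A$ is $7$-Lipschitz, so $\gamma_n\equiv\sigma$. The map $s\mapsto s-\sigma s^7$ is increasing on $[0,1]$, and

$$\Big(1-\frac1{100n}\Big)\Big(1-\frac\sigma n\Big)\ge1-\frac1{12n}\ge\Big(1+\frac1n\Big)^{-1/6}.$$

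By induction, the first coordinate of $x_n$ is at least $n^{-1/6}$. The second is $O(1/n)$, because each gradient step multiplies it by $1-\sigma$. So at $z_n,w_n,v_n$, the value of $A$ is at least a positive multiple of $n^{-4/3}$, while $B=O(n^{-3/2})$.

**Example 3.2** (with quadratic growth, in $\ell^2$). Write $x^{(k)}$ for the coordinates of $x$. Choose $r_k>0$ with $60(k+1)^3r_{k+1}<r_k$. Choose smooth cutoffs $\chi_k$ with values in $[0,1]$, equal to $1$ on $[r_k/5,3k^3r_k]$ and supported in the disjoint intervals $[r_k/10,6k^3r_k]$, with $t\chi_k'(t)$ and $t^2\chi_k''(t)$ uniformly bounded. Define

$$A(x)=\tfrac12\|x\|^2+\varepsilon\sum_k\chi_k(\|x\|)\,\|x\|\,x^{(k)},\qquad B(x)=\sum_kkr_k\int_0^{x^{(k)}}\min\{1,(t/r_k-1)_+\}\,dt.$$

The sum in $A$ has a bounded Hessian away from $0$, and its gradient is $O(\|x\|)$. Fix $\varepsilon>0$ so small that $\nabla A-I$ is $\frac1{10}$-Lipschitz. Then $A$ is strongly convex, so $f\ge A$ has quadratic growth. Since $\sum_k kr_k<\infty$, the gradient $\nabla B$ is uniformly continuous. It follows that $\nabla f$ is uniformly continuous on bounded sets. At $2r_k$ times the $k$-th basis vector, $B=kr_k^2/2$, so $B$ is not $O(\|x\|^2)$.

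Run the algorithm on $A$ with $\sigma=\delta$ and $\zeta_n=1/(n+1)$. Then $\gamma_n\equiv\sigma$. With $t_n=\zeta_n/\sigma$, Lemma 3.1 gives

$$z_{n+1}-t_{n+1}h=(1-\sigma)(z_n-t_nh)-\sigma(\nabla A(z_n)-z_n)+o(t_n).$$

Thus the finite number $E=\limsup_n\|z_n-t_nh\|/t_n$ satisfies $E\le(1-\sigma)E+\sigma(1+E)/10$, so $E\le\frac19$. Hence $z_n,w_n,v_n$ have norms in $[t_n/2,2t_n]$ for large $n$.

Let $k$ be large. While $r_k/2\le t_n\le k^3r_k$, these points lie where $\chi_k=1$. There $(\nabla A(x))^{(k)}\ge x^{(k)}+\varepsilon\|x\|$. Since $h^{(k)}\to0$, we obtain

$$z_{n+1}^{(k)}\le(z_n^{(k)})_+-\varepsilon\zeta_n/4.$$

So $z_n^{(k)}$ becomes nonpositive within a number of steps independent of $k$, and stays so throughout this range. Consequently, the $k$-th coordinates of $z_n,w_n,v_n$ are nonpositive whenever $r_k/2\le t_n\le k^2r_k$.

At these three points, for large $n$, only the terms of $B$ with $k^2r_k<t_n$ can therefore be nonzero. This gives

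$$B\le2t_n\sum_{k:\,k^2r_k<t_n}kr_k=o(t_n^2),$$

whereas $A\ge t_n^2/10$.

## 4. APPLICATION TO DATA CLASSIFICATION PROBLEMS

In [4], an extreme learning machine is trained by least squares with an $\ell_1$ penalty. That loss has a Lipschitz gradient, so C2 is automatic. A standard way to reduce the influence of outliers is to use a power $1<q<2$ instead:

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^N|\langle\mathbf H_i,x\rangle-t_i|^q+\lambda\|x\|_1.\tag{4.1}$$

Here $\lambda\ge0$, the $\mathbf H_i$ are the rows of the hidden layer matrix $\mathbf H$, and the $t_i$ are the targets. Let $f$ be the loss and $g$ the penalty. Assume that $\mathbf H$ has rank $d$. Then $f$ is coercive and strongly convex on bounded sets. So (4.1) has a unique solution $x^*$, and $g$ is admissible.

**Proposition 4.1.** *Let $I=\{i:\langle\mathbf H_i,x^*\rangle=t_i\}$. If $I=\emptyset$, every run for (4.1) satisfies C2. If a regular run with drift $h$ satisfies C2, then $\langle\mathbf H_i,h\rangle=0$ for all $i\in I$.*

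*Proof.* If $I=\emptyset$, then $f$ is $C^2$ near $x^*$, and Theorem 3.2 applies.

Let $i\in I$. After the normalization (2.2), each summand of $f$ is nonnegative, and the $i$-th is $|\langle\mathbf H_i,x\rangle|^q$. Lemmas 3.1 and 3.2 give $f(x_n)+f(z_n)=O(\zeta_n^2)$. Hence

$$\langle\mathbf H_i,z_n-x_n\rangle=O(\zeta_n^{2/q})=o(\zeta_n).$$

Since $z_n-x_n=\zeta_nh+o(\zeta_n)$, the conclusion follows. □

The experiments in [4] use $F(x)=0.99x$ and $\zeta_n=1/(100n)$. Such runs are regular, and $\langle\mathbf H_i,h\rangle=-0.01\,t_i$ for $i\in I$. With these choices and labels $t_i=\pm1$, condition C2 holds for (4.1) if and only if the solution fits no training sample exactly.

## 5. CONCLUSIONS

In finite dimensions, for finite convex $f$ and $g$ with quadratic growth of $f+g$, the step size hypothesis of Algorithm 3 is a smoothness assumption at the solution. If it holds along a regular run for each constant contraction, then $\nabla f$ is calm there. It holds for all admissible regularizers and all runs exactly when $\nabla f$ is almost Lipschitz there.

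Failure of C2 means that the number of linesearch trials per iteration is unbounded. We do not claim that it causes divergence. For a single fixed pair $(f,g)$, our results place the validity of C2 for all runs between calmness and the almost Lipschitz property, and we have not determined the exact condition in that case.
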